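# Faster Lagrangian Relaxation for Non-Additive Shortest Paths in Planar and General Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the non-additive shortest path (NASP) problem, every edge carries a non-negative cost and resource, and a path is charged its cost plus a convex, non-decreasing, differentiable function of its resource. For integral attributes bounded by $C$ and $R$, Tsaggouris and Zaroliagis solve the Lagrangian relaxation of NASP with $O(\log(nRC))$ shortest path computations. We give Las Vegas algorithms that solve the same relaxation exactly. On planar digraphs the expected time is $O(n(\log\log n)^2)$ for integers of polynomially many bits, and $O(n\log n)$ for real attributes. On arbitrary digraphs with real attributes it is $m\cdot 2^{O((\log\log n)^2)}$. Arithmetic operations and evaluations of the derivative are counted at unit cost.

## 1 Introduction

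Route choice often depends on two quantities that do not combine linearly, such as tolls and travel time. The *non-additive shortest path* (NASP) problem models this by a digraph with $n$ nodes and $m$ edges, a cost $c$ and a resource $r$ on the edges, and a convex non-decreasing function $U$. One seeks an $s$-$t$ path $p$ minimizing $c(p)+U(r(p))$. The exact method of Tsaggouris and Zaroliagis [21] begins with a Lagrangian relaxation, which supplies the bounds used in its later stages. This paper concerns the complexity of that relaxation.

For the resource constrained shortest path (RCSP) problem, the relaxation is solved by the hull approach of Handler and Zang [11], analyzed by Mehlhorn and Ziegelmann [19]. Its extension to NASP takes $O(\log(nRC)(m+n\log n))$ time for integral costs in $[0,C]$ and resources in $[0,R]$ [21, Theorem 1]. On planar digraphs, the shortest path algorithm of [12] lowers this to $O(n\log(nRC))$. Bounds independent of $R$ and $C$ come from Megiddo's parametric search [18], which gives $O((m+n\log n)^2)$ for RCSP when applied to Dijkstra's algorithm [23]. Parametric search can also use the recent strongly polynomial parallel shortest path algorithms [10, 15], but to our knowledge the resulting bounds exceed $m$ by a polynomial factor on sparse graphs. The near-linear algorithm of Ashvinkumar [1] addresses a different question, bicriteria approximation of RCSP itself.

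We make three contributions. All algorithms are Las Vegas, use unit-cost arithmetic, and assume non-negative attributes and constant-time access to the derivative $U'$.

(i) On planar digraphs we solve the relaxation in $O(n(\log\log n)^2)$ expected time for integers of $n^{O(1)}$ bits. Thus the logarithmic overhead over one shortest path computation is avoidable. For real attributes the time is $O(n\log n)$ (Theorem 2).

(ii) The planar algorithm rests on one for arbitrary digraphs and real attributes, with expected time $m\cdot2^{O((\log\log n)^2)}=m(\log n)^{O(\log\log n)}$ (Theorem 1). This overhead is smaller than $2^{(\log n)^\delta}$ for every fixed $\delta>0$, although it is not polylogarithmic. It improves on [21] when $\log(RC)$ exceeds it, and interleaving the two algorithms achieves the better bound.

(iii) Both results extend to the version of [21] with two convex functions and two bounds, which includes RCSP.

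The main new step is a recursion on the nodes whose distance from a sampled root is not yet linear in the multiplier. The smaller a subproblem is, the more roots we can afford to sample, so the recursion has depth only $O(\log\log n)$.

Several tools are borrowed. The search framework is Megiddo's [18]. The sampling arguments follow Clarkson [6] and Chan [5], and searching from sampled roots goes back to [22]. Our partition adapts directed low-diameter decompositions [3], with the analysis of [4]. Related reductions to almost acyclic graphs appear in [2, 9]. Making the tests of a parametric search cheaper as it proceeds is an idea used in [8], and compressing a planar graph through small pieces follows [7, 13].

## 2 Preliminaries and Problem Formulation

Let $G$ be a simple digraph in which every node is reachable from $s$, and let $c,r\ge0$. Let $U$ be convex, non-decreasing and differentiable on $[0,\infty)$. The Lagrangian relaxation is $\max_{\mu\ge0}L(\mu)$, where

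$$L(\mu)=\min_p\{c(p)+\mu r(p)\}+\inf_{z\ge0}\{U(z)-\mu z\}$$

and $p$ ranges over the $s$-$t$ paths. Regard paths as points $(c(p),r(p))$. Every point $(\bar c,\bar r)$ in their convex hull satisfies $L(\mu)\le\bar c+U(\bar r)$ for all $\mu$. To *solve the relaxation* is to find a multiplier $\mu^*$ and two paths, possibly equal, such that equality holds for $\mu^*$ and some point of the segment between them. The upper and lower bounds of [21] are read off from this output.

We work on a real RAM with random integers. The notation $\tilde O$ hides powers of $\log n$, and $n$ is assumed to exceed a suitable constant.

We substitute $\mu=\theta/(1-\theta)$ and give each edge the weight

$$w_\theta(e)=(1-\theta)c(e)+\theta r(e),\qquad \theta\in[0,1].$$

The weight of an edge or path, as a function of $\theta$, is its *line*. A distance $d(u,v)$ is a minimum of lines, so it is concave and piecewise linear. Infinite distances are ignored. We write $F=d_G(s,t)$.

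For the planar case we need an implicit representation of graphs. A matrix $D$ is *Monge* if $D(i,j)+D(i',j')\le D(i,j')+D(i',j)$ whenever $i<i'$ and $j<j'$. A *block* consists of a list of row nodes, a list of column nodes, and an edge from each row to each column. Its weight matrix must be non-negative, accessible in constant time, and Monge for every $\theta$ under consideration. A *block graph* is a union of blocks. Its *size* is its number of nodes plus its total number of rows and columns. Reversing a block graph or taking an induced subgraph gives a block graph.

We use the following known fact: *single-source distances in a block graph of size $N$ can be computed in $O(N\log^{\kappa}N)$ time, for an absolute constant $\kappa$.* This is Dijkstra's algorithm with the Monge heaps of [7], whose range minimum queries are answered by the structure of [14]. A single edge is a block, and Theorem 1 needs only such blocks.

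## 3 Lagrangian Relaxation and its Solution

For $\theta<1$, let $p_\theta$ be a shortest $s$-$t$ path under $w_\theta$ with least resource. Call $\theta$ *low* if $(1-\theta)U'(r(p_\theta))>\theta$, and *high* otherwise. The point $1$ is high by convention. As $\theta$ grows, $r(p_\theta)$ does not increase and $c(p_\theta)$ does not decrease [21, Lemma 1]. Hence every low point is smaller than every high point. A *test* classifies a given point by one shortest path computation with lexicographic weights.

If $0$ is high, then $U'(r(p_0))=0$, and $\mu^*=0$ and $p_0$ solve the relaxation. Otherwise we maintain an interval $I=[a,b]$ with $a$ low and $b$ high. It starts as $[0,1]$, and each test at an interior point shrinks it.

A function is *settled* if it is affine on $I$. A concave function is settled exactly when its value at the midpoint is the average of its values at $a$ and $b$. Three evaluations therefore decide this and give the line.

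**Lemma 1** *Once $F$ is settled, two shortest path computations solve the relaxation.*

*Proof.* Let $\mu_a$ and $\mu_b\le\infty$ be the multipliers of $a$ and $b$. The line of $p_a$ is the right tangent of $F$ at $a$, so $p_a$ is shortest throughout $I$. Since $a$ is low, $U'(r(p_a))>\mu_a$.

If $U'(r(p_a))\le\mu_b$, take $\mu^*=U'(r(p_a))$. Then $z=r(p_a)$ minimizes $U(z)-\mu^*z$, so $L(\mu^*)=c(p_a)+U(r(p_a))$.

Otherwise $b<1$ and $U'(r(p_b))\le\mu_b<U'(r(p_a))$. As $U'$ is continuous, some point $(\bar c,\bar r)$ between $p_a$ and $p_b$ has $U'(\bar r)=\mu_b$. Both paths are shortest at $b$, so $L(\mu_b)=\bar c+U(\bar r)$. ∎

### 3.1 The Ingredients

An *item* $f$ is a finite set of concave piecewise linear functions. Let $\mathrm{lo}(f)$ be their largest low breakpoint, or $0$ if there is none. Let $\mathrm{hi}(f)$ be their smallest high breakpoint, or $1$ if there is none. All functions of $f$ are settled exactly when $a\ge\mathrm{lo}(f)$ and $b\le\mathrm{hi}(f)$. These two numbers do not depend on the course of the algorithm.

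In the lemmas below, sizes are $n^{O(1)}$, and time bounds exclude the cost of tests.

**Lemma 2** *Fix $\nu$ items. (i) With probability at least $1-2e^{-\varepsilon k}$, a sample of $k$ independent uniform items has the following property: whenever the sample is settled, at most $2\varepsilon\nu$ items are unsettled. (ii) Scan the items in random order, settling each in turn. The expected number found unsettled is $O(1+\log\nu)$.*

*Proof.* (i) Order the items by decreasing $\mathrm{lo}$. The sample misses the first $\lceil\varepsilon\nu\rceil$ with probability at most $e^{-\varepsilon k}$. If one of these is settled, at most $\varepsilon\nu$ items have $\mathrm{lo}>a$. The argument for $\mathrm{hi}$ is symmetric.

(ii) The $i$-th item can be unsettled only if it has the strictly largest $\mathrm{lo}$ or the strictly smallest $\mathrm{hi}$ among the first $i$. This has probability at most $2/i$. ∎

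**Lemma 3** *(i) Consider $n^{O(1)}$ functions, each a minimum of $O(N)$ lines that can be listed in $O(N)$ time. Suppose all of them can be evaluated at a point of $I$ in total time $\tau$. They can be settled with $O(\log^2n)$ tests in $\tilde O(\tau+N)$ time, in expectation.*

*(ii) All distances in $k$ digraphs, each with at most $\nu$ nodes and $\nu^2$ edges, can be settled with $O(\log^2(k\nu))$ tests in $\tilde O(k\nu^3)$ time.*

*Proof.* (i) To settle one function, compute its lower envelope and binary search its breakpoints. Order the functions randomly. Repeatedly evaluate all of them at three points and settle the first unsettled one. Lemma 2(ii) bounds the number of repetitions.

(ii) Use repeated min-plus squaring, as in [18]. Each of the $O(\log\nu)$ matrices per graph has entries that are minima of known lines. Before the next squaring, binary search the $O(k\nu^3)$ breakpoints of all current entries together. ∎

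Given lines $\pi_x$ at some nodes $x$, their *extension* to a node $y$ is $\min_{(x,y)}\{\pi_x+w(x,y)\}$. One shortest path computation, on two copies of the nodes and an added source, evaluates all extensions at a point. So Lemma 3(i) applies to extensions.

The next lemma lets one point of $I$ represent the whole interval up to a constant factor. Put $J=\lceil\log_2n\rceil^2$. Call $I$ *narrow* if, for all multisets $P,P'$ of at most $2^J$ edges of $G$ and all interior points $\theta,\theta'$ of $I$,

$$w_\theta(P)\le w_\theta(P')\quad\Longrightarrow\quad w_{\theta'}(P)\le4w_{\theta'}(P').$$

This holds if $\mu_b\le2\mu_a$, and it persists when $I$ shrinks.

**Lemma 4** *The interval can be made narrow with $O(\log n)$ tests in $O(m\log n)$ time, in expectation.*

*Proof.* We work with multipliers $\mu$. Consider the ratios $c(e)/r(e')$ of positive costs to positive resources. After sorting both lists, a linear scan counts the ratios in $(\mu_a,\mu_b)$ and selects one uniformly. Test it and repeat. By Lemma 2(ii), none remains after $O(\log n)$ expected steps.

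Let $\gamma_1\le\mu_a$ and $\gamma_2\ge\mu_b$ be the nearest ratios, omitting either if it does not exist. Binary search the points $2^i\gamma_1$ and $2^{-i}\gamma_2$ for $0\le i\le J+1$. Now either $\mu_b\le2\mu_a$ and we are done, or no ratio is within a factor $2^{J+1}$ of any $\mu\in(\mu_a,\mu_b)$.

In the second case, a positive finite quotient $c(P)/r(P')$ or $c(P')/r(P)$ is within a factor $2^J$ of a ratio, and so is not within a factor $2$ of any such $\mu$. Hence the truth of

$$\max\{c(P),\mu r(P)\}\le2\max\{c(P'),\mu r(P')\}$$

is constant on $(\mu_a,\mu_b)$. The premise of narrowness implies this inequality at $\theta$, and the inequality at $\theta'$ implies the conclusion. ∎

For fixed positive weights, call a simple path *regular* if each subpath is at most five times as long as the distance between its ends. A *switch* of a path, with respect to a partition of the nodes, is an edge of the path joining different parts.

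**Lemma 5** *Let $H$ be a block graph of size at most $N$, with fixed positive weights and a known bound on its finite distances. Let $1\le Y\le N/2$. There are an integer $h=O(Y\log n)$ and an $\tilde O(YN)$ time procedure with these properties. It fails with probability at most $1/8$, and otherwise returns a partition into parts of at most $N/Y$ nodes. For each regular path, the probability that it returns a partition with $h$ or more switches is at most $1/4$.*

*Proof.* Let $\delta$ be the distance in $H$, capped at a number exceeding all finite distances. It satisfies the triangle inequality. Starting with all nodes, we repeatedly split a set $W$ of $\omega>N/Y$ nodes. Write $B^+(x,\alpha)=\{y\in W:\delta(x,y)\le\alpha\}$, and define $B^-$ using $\delta(y,x)$.

*Choosing a scale.* Sample $\Theta(\log n)$ nodes of $W$ and compute distances to and from them. For $x\in W$, let $\alpha^\pm(x)$ be the least radius at which $B^\pm(x,\cdot)$ contains 90% of the sample. With probability $1-n^{-\Omega(1)}$, with an exponent of our choice, the following holds for all $x$ and both signs:

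- the ball of radius $\alpha^\pm(x)$ has at least $0.88\omega$ nodes;
- every ball of smaller radius has at most $0.92\omega$ nodes.

This is Hoeffding's inequality, applied to the largest ball with fewer than $0.88\omega$ nodes and the smallest ball with more than $0.92\omega$.

Let $x_0$ minimize $\max\{\alpha^+(x),\alpha^-(x)\}$, and let $\Delta$ be the minimum. Reversing $H$ if necessary, the set $T=\{x\in W:\alpha^+(x)\ge\Delta\}$ has at least $\omega/2$ nodes.

*Splitting.* Choose $\sigma$ uniformly among the multiples of $\Delta/\lceil N\rceil$ in $[0,\Delta)$, and independently order $T$ at random. Put

$$A=B^+(x_0,\Delta+\sigma)\cap B^-(x_0,\Delta+\sigma).$$

Let $X$ be the union of the balls $B^+(z,\sigma)$ over the shortest prefix of $T$ for which $|X\cap A|\ge0.04\omega$. Binary search finds it with $O(\log n)$ shortest path computations. Split $W$ into $X\cap A$ and the rest.

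If the estimates hold, then $\Delta>0$ and $|A|\ge0.76\omega$. Thus $|T\cap A|\ge0.26\omega$, and the prefix exists. Its last ball adds at most $0.92\omega$ nodes, so both sides have at least $\omega/25$ nodes. We declare failure if any of these conclusions is false. There are therefore at most $25Y$ splits, which gives the time and failure bounds.

*Counting switches.* Fix a regular path, and condition on everything preceding the choice of $\sigma$ in one split. List the nodes of the path that lie in $W$. Keep the stretch from the first to the last one in $B^+(x_0,2\Delta)\cap B^-(x_0,2\Delta)$. No node outside this stretch lies in $A$. Its ends are at distance at most $4\Delta$. By regularity, the numbers $\lambda=\delta(x,y)/\Delta+1/N$, over its consecutive pairs $x,y$, sum to at most $21$.

Such a pair leaves $B^+(x_0,\Delta+\sigma)$ with probability at most $\lambda$. It enters $B^-(x_0,\Delta+\sigma)$ with probability at most $\lambda$.

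Suppose it leaves $X$. Then the first $z\in T$ whose ball contains $x$ satisfies $\delta(z,x)\le\sigma<\delta(z,x)+\delta(x,y)$. For the $j$-th closest node of $T$ to $x$, this requires $\sigma$ to fall in that range and the node to precede the $j-1$ closer ones. The probability is at most $\lambda/j$. Summing over $j$ gives $O(\lambda\log n)$.

For each of the three sets, the numbers of entries and exits differ by at most one. Hence membership in $X\cap A$ changes $O(\log n)$ times along the list in expectation. Each switch is such a change at the split that first separates its ends. The expected number of switches is thus $O(Y\log n)$, and Markov's inequality completes the proof. ∎

### 3.2 The Layered Sampling Algorithm

Assume $I$ is narrow. The procedure $\mathrm{Settle}(H,s,N)$ settles all distances from a root $s$ in a block graph $H$ of size at most $N$. Let $N_0$ be the size in the outermost call, and let $M$ be a sufficiently large constant times $N_0$. Each call uses

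$$Y=\lfloor(M/N)^{1/6}\rfloor .$$

If $N\le2Y$, apply Lemma 3(ii). Otherwise, replace every node that occurs more than once as a row or column by a zero-weight cycle with one node per occurrence. This preserves distances and leaves at most $N$ nodes, each with at most three occurrences. The size stays $O(N)$, which affects Lemma 5 only in its running time, by a constant factor.

Then perform *rounds* until all $d_H(s,v)$ are settled. A round has four steps and may be abandoned.

**Step 1.** Evaluate the weights at the midpoint of $I$. Add $\eta>0$ to each, where $N\eta$ is at most every positive weight. Apply Lemma 5, and abandon the round if it fails.

**Step 2.** Build a graph $\hat H$ with layers $1,\dots,h$, each containing a copy $v_i$ of every node $v$. Inside a layer, keep the edges whose ends lie in the same part. From each layer to the next, put a copy of every edge of $H$ and the zero-weight edges $(v_i,v_{i+1})$. Every node of $\hat H$ has at most eight occurrences. Write $\hat d$ for its distances.

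Put $\varepsilon=1/(hY)$. Let $S$ consist of $s_1$ and $k=\Theta(\varepsilon^{-1}\log n)$ independent uniform nodes from each layer.

**Step 3.** Run phases $j=0,\dots,\lceil\log_2h\rceil$. Phase $j$ establishes the following property.

> $(P_j)$ The function $\hat d(u,v)$ is settled whenever $u\in S$ or $v\in S$, and their layers differ by less than $2^j$.

A phase has two parts, of which the first is skipped for $j=0$.

(a) For each $u\in S$, let $i$ be its layer and put $g=i+2^{j-1}$. If $g\le h$, let $\phi_{u,y}$ be the extension, to a node $y$ of layer $g$, of the lines $\hat d(u,x)$ on layer $g-1$. Settle all these extensions. Then settle all functions

$$\min_{y\text{ in layer }g}\{\phi_{u,y}+\hat d(y,v)\},\qquad v\in S\text{ in layers }g,\dots,g+2^{j-1}-1. \tag{1}$$

Each of the two families is handled by one application of Lemma 3(i).

(b) The *forward task* of $u\in S$ is the item consisting of the $\hat d(u,v)$ with layer difference less than $2^j$. Its *backward task* is the same in the reversed graph. Scan all tasks in random order.

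For a forward task, find the set $Z$ of nodes $v$ whose functions are unsettled. If $Z$ is empty, move on. If $|Z|>2N/Y$, abandon the round. Otherwise, settle the extensions to $Z$ of the task's settled lines. Form the *residual graph* from $\hat H[Z]$ by adding a root, with an edge to each $y\in Z$ whose line is the extension to $y$. Call $\mathrm{Settle}$ on it with size bound $24N/Y$. Backward tasks are treated symmetrically.

**Step 4.** Add the line $\hat d(s_1,v_h)$ to a list kept for $v$ across rounds. Settle the minimum $\pi_v$ of each list. Then settle the extensions of the lines $\pi_v$ in $H$.

Every edge line in a recursive call is a sum of $n^{O(1)}$ edge lines of its parent. Lemma 8 shows, from the size bounds alone, that the depth is $O(\log\log n)$. Suppose each edge of the outermost graph is a sum of $O(n)$ edges of $G$. Then every simple path in every call is a sum of at most $n^{O(\log\log n)}\le2^J$ edges of $G$, so narrowness applies to it. This also yields $\eta$ and the distance bound for Lemma 5 from the extreme positive attributes of $G$.

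We first analyze a phase, and then the number of rounds.

**Lemma 6** *A completed phase $j$ establishes $(P_j)$. Each phase makes $O(\log n)$ recursive calls in expectation, on graphs of size at most $24N/Y$. Step 3 abandons the round with probability at most $1/8$.*

*Proof.* The distances used as lines in (a) are settled by $(P_{j-1})$. Splitting a path at its first node in layer $g$ shows that (1) equals $\hat d(u,v)$ on $I$. So after (a), all distances between nodes of $S$ with layer difference less than $2^j$ are settled.

In (b) we have $u\notin Z$. Splitting a path at its last node outside $Z$ shows that the distance to $v\in Z$ in the residual graph equals $\hat d(u,v)$ on $I$. The recursive call therefore settles the task, and $(P_j)$ follows. The residual graph has size at most $1+|Z|+8|Z|+2|Z|\le24N/Y$. Lemma 2(ii) bounds the number of calls.

It remains to bound $|Z|$. In phase $0$, the set $Z$ lies within one part. For later phases, apply Lemma 2(i) to every node $u$ of $\hat H$, each direction and each layer. The items are the distances between $u$ and the nodes of that layer, and they are determined before $S$ is drawn. By a union bound, all these applications succeed with probability at least $1-4h^2Ne^{-\varepsilon k}\ge7/8$. After (a), the sampled items of a task are settled in every layer within its range. Hence $|Z|\le h\cdot2\varepsilon N=2N/Y$. ∎

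**Lemma 7** *A call performs $O(\log n)$ rounds in expectation.*

*Proof.* Let $f$ be the item consisting of all $d_H(s,v)$, and let $I^*=[\mathrm{lo}(f),\mathrm{hi}(f)]$. Let $\pi_v^*$ be the line of $d_H(s,v)$ on $I^*$. The interval $I\cap I^*$ always has non-empty interior, since its left end is low and its right end is high.

At the start of a round, fix an interior point $\theta$ of $I\cap I^*$. For a reachable node $v$, let $P_v$ be a shortest $s$-$v$ path at $\theta$ with fewest edges. Its line is $\pi_v^*$.

We claim that $P_v$ is regular for the weights of Step 1. Consider a subpath, and let $\ell$ be the midpoint distance between its ends, before $\eta$ is added. By narrowness, its midpoint weight is at most $4\ell$. If $\ell>0$, adding $\eta$ contributes at most $N\eta\le\ell$. If $\ell=0$, the subpath has fewest edges among the zero-weight paths between its ends, and every other path has weight at least $N\eta$. It is then shortest after the addition. This proves the claim.

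Say that the round *succeeds for $v$* if it is completed and $P_v$ has fewer than $h$ switches. By Lemmas 5 and 6, this has probability at least $1/2$, whatever happened earlier. In that case $P_v$ lifts to an $s_1$-$v_h$ path. Paths of $\hat H$ project to walks of $H$, so

$$d_H(s,v)\le\hat d(s_1,v_h)\le\pi_v^*.$$

Equality holds on $I\cap I^*$, so the line added for $v$ is $\pi_v^*$.

After $O(\log n)$ expected rounds, every reachable node has had a success. Consider Step 4 of the round in which this first happens. Every listed line belongs to a walk, so $\pi_v=\pi_v^*$ on $I\cap I^*$, and hence on $I$. For $v\ne s$, Bellman's equations show that the extension to $v$ equals $\pi^*_v$ on $I\cap I^*$. Once settled, it equals $\pi^*_v$ on $I$.

Thus $\pi_v^*\le\pi_u^*+w(u,v)$ throughout $I$ for every edge between reachable nodes. Summing along paths gives $\pi_v^*\le d_H(s,v)$. The reverse inequality holds because $\pi_v^*$ is the line of a path. All distances are therefore settled. ∎

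**Lemma 8** *There is a function $Q=2^{O((\log\log n)^2)}$ with the following property. Let $I$ be narrow, and let $H$ be a block graph of size $N_0=O(n^2)$ whose edge lines are sums of $O(n)$ edge lines of $G$. Then $\mathrm{Settle}$ uses at most $Q$ tests and $N_0Q$ time, in expectation.*

*Proof.* Passing to a recursive call multiplies $M/N$ by $Y/24$. If the constant $M/N_0$ is large enough, this raises $M/N$ to at least its $(13/12)$-th power. The depth is therefore $O(\log\log n)$.

In a call, $\hat H$ has size $\tilde O(YN)$, and $|S|\le hk+1=\tilde O(Y^3)$. Searching from all nodes of $S$ takes $\tilde O(Y^4N)$ time. Evaluating all functions (1) takes $\tilde O(Y^6N)$ time. By Lemmas 3 and 5–7, a call uses $\tilde O(Y^6N)=\tilde O(M)$ expected time and $\tilde O(1)$ expected tests, apart from recursion. The same bounds hold in the base case, where $N^3\le4Y^2N\le4M$.

A call has $O(\log n)$ expected rounds of $O(\log n)$ phases, so it makes $O(\log^3n)$ recursive calls in expectation. All these bounds hold conditionally on the preceding history. The expected total number of calls is thus $(\log n)^{O(\log\log n)}$. ∎

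Apply Lemma 4, run $\mathrm{Settle}$ on $G$, and finish with Lemma 1. Each test takes $O(m+n\log n)$ time, which proves the following.

**Theorem 1** *For non-negative real costs and resources, and convex, non-decreasing, differentiable $U$, a Las Vegas algorithm solves the Lagrangian relaxation of NASP in $m\cdot2^{O((\log\log n)^2)}$ expected time.*

## 4 The Planar Algorithm

We now compress a planar digraph into a block graph small enough to absorb the factor $Q$. Three published results are needed. All weights are non-negative.

- Single-source shortest paths in a planar digraph take $O(n)$ time, using additions and comparisons [12].
- Given $\rho$, a triangulated plane graph can be divided in $O(n)$ time into $O(n/\rho)$ *pieces* that cover its edges. Each has $O(\rho)$ nodes. Its *boundary* nodes, those shared with other pieces, number $O(\sqrt\rho)$ and lie on $O(1)$ of its faces, called *holes* [17].
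- Given a face of a plane digraph of size $\rho$, after $O(\rho\log\rho)$ preprocessing, any distance from a node on that face can be reported in $O(\log\rho)$ time [16].

Triangulate the underlying graph of $G$. On each of its edges put two opposite dummy edges, with cost and resource $1+\sum_e(c(e)+r(e))$. No shortest $s$-$t$ path uses them, and we regard them as part of $G$. In each division, declare $s$ and $t$ boundary nodes. Connect any disconnected piece by further dummy edges inside its faces. Every piece is then strongly connected and still has $O(1)$ holes.

### 4.1 Distances Between Holes

Assign each boundary node of a piece to one of its occurrences on the walk around a hole. Orient these walks with the hole on the left. For holes $A$ and $B$, possibly equal, consider the matrix of distances within the piece. Its rows are the nodes of $A$ in walk order, and its columns are the nodes of $B$ in reverse order.

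Such matrices are usually treated by cutting the piece open [7, 20]. We need a statement about the matrix alone, so that it can be used at both ends of $I$ at once.

**Lemma 9** *Fix $\theta$, and suppose the matrix has at most $\beta$ rows and at most $\beta$ columns. Cut it into a grid of tiles of side $\tau$, allowing smaller tiles at the border. All but $O(1+\beta/\tau)$ tiles are Monge.*

*Proof.* A violated Monge inequality stays violated when a sufficiently small constant is added to all edge weights. We may therefore assume positive weights.

Suppose $A=B$. Each interval of rows shares nodes with at most two intervals of columns. In any other tile, for $i<i'$ and $j<j'$, the four nodes occur around the hole in the order $i,i',j',j$. Shortest paths from $i$ to $j'$ and from $i'$ to $j$ must meet. Exchanging their tails gives the Monge inequality.

Suppose $A\ne B$, with $\nu$ rows and $\nu'$ columns. Remove a disk from inside each of the two faces, and lift the piece to the universal cover of the resulting annulus, which is a strip. The lift is strongly connected, since the piece is connected, has both directions of every edge, and contains a cycle separating the two faces.

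Index the lifted row and column nodes by integers along the two sides of the strip, and let $D(i,j)$ be their distances. The same crossing argument shows that $D$ is Monge. Moreover $D(i+\nu,j+\nu')=D(i,j)$. The entry $(i,j)$ of our matrix is

$$\min_{q\in\mathbb Z}D(i,j+q\nu')=\min_{q\in\mathbb Z}D(i-q\nu,j).$$

Let $q(i,j)$ be the least minimizer, which exists because the weights are positive.

Let $i<i'$, and suppose $q'=q(i',j)<q=q(i,j)$. The Monge inequality gives

$$D(i,j+q'\nu')-D(i,j+q\nu')\le D(i',j+q'\nu')-D(i',j+q\nu')\le0,$$

contradicting the choice of $q$. Next let $j<j'$, and suppose $q=q(i,j)<q'=q(i,j')$. Then

$$D(i-q\nu,j')-D(i-q'\nu,j')\le D(i-q\nu,j)-D(i-q'\nu,j)\le0,$$

contradicting the choice of $q'$. So $q(i,j)$ is non-decreasing in $i$ and non-increasing in $j$.

Since $q(i+\nu,j)=q(i,j)+1$ and $q(i,j+\nu')=q(i,j)-1$, it takes at most three values on the matrix. By monotonicity, each antidiagonal of the grid contains at most two tiles on which it is not constant. Every other tile is a submatrix of $D$, and hence is Monge. ∎

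### 4.2 Graph Compression

**Lemma 10** *With $O(\log^2\rho)$ tests and $O(n\log\rho)+\tilde O(\rho^4)$ time, in expectation, one can shrink $I$ and build a block graph of size $O(n\log\rho/\sqrt\rho)$ whose $s$-$t$ distance equals $F$ on $I$. Its edge lines are lines of simple paths in the pieces.*

*Proof.* Compute the division, and treat the boundary-to-boundary distances of each piece as one item. Sample $2\rho$ pieces and settle them by Lemma 3(ii).

For every piece, use [16] to compute the boundary distances at $a$, at $b$ and at the midpoint, in $O(\rho\log\rho)$ time. This identifies the settled pieces and gives their lines. By Lemma 2(i), with probability at least $1-2e^{-2}>1/2$, at most a $2/\rho$ fraction of the pieces is unsettled. Repeat until this holds. The unsettled pieces are kept as they are, and have total size $O(n/\rho)$.

For each pair of holes of a settled piece, cover the matrix by a square whose side is the next power of two. Recursively quarter every tile that is not Monge at both $a$ and $b$. The final tiles are Monge throughout $I$, because their entries are affine. They are the blocks that replace the piece.

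Checking adjacent rows and columns takes $O(\rho)$ time per level. By Lemma 9, the tiles of one level have $O(\sqrt\rho)$ rows and columns in total. There are $O(\log\rho)$ levels, which gives the stated bounds. Finally, every $s$-$t$ path splits at boundary nodes into paths within pieces, so $F$ is preserved on $I$. ∎

A test at an interior point of $I$ depends only on the right tangent of $F$ there. It can therefore be carried out on the compressed graph. The lexicographic weights are still Monge, since an inequality between lines that holds on $I$ and is tight at an interior point is an identity.

The algorithm compresses twice, so that the first compression supplies cheap tests for the second.

1. Apply Lemma 10 with $\rho_1=\lceil\log^{2\kappa+4}n\rceil$, running tests on $G$ by [12]. This takes $O(n(\log\log n)^2)$ time. A test on the resulting graph $G_1$ takes $O(n/\log n)$ time.

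2. Apply Lemma 10 to $G$ with $\rho_2=\lceil Q^2\rho_1\rceil$, running its $O((\log\log n)^4)$ tests on $G_1$. This takes $O(n\log\rho_2)=O(n(\log\log n)^2)$ time. The resulting graph $G_2$ has size $O(n/(Q\log^{\kappa+1}n))$. All later tests run on $G_2$, in $O(n/(Q\log n))$ time each.

3. Make $I$ narrow. For real attributes, use Lemma 4, in $O(n\log n)$ time. For integral attributes, with $R,C\ge1$, binary search the multipliers $2^i$ with $|i|\le\lceil\log_2(nRC)\rceil$, computing each by repeated squaring. If $\log(RC)=n^{O(1)}$, this takes $O(\log n)$ tests. All positive finite multipliers at which $F$ breaks lie in $[1/(nR),nC]$. So afterwards either $F$ is settled or $\mu_b\le2\mu_a$.

4. If $F$ is unsettled, run $\mathrm{Settle}$ on $G_2$. By Lemma 8 this takes $O(n)$ expected time, tests included. Finish with Lemma 1 on $G$.

Adding up the four steps gives the planar result.

**Theorem 2** *On a planar digraph, under the assumptions of Theorem 1, a Las Vegas algorithm solves the Lagrangian relaxation of NASP in $O(n\log n)$ expected time. If the costs and resources are integers of $n^{O(1)}$ bits, the expected time is $O(n(\log\log n)^2)$.*

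## 5 Generalization

The generalized problem of [21] minimizes $U_c(c(p))+U_r(r(p))$ subject to $c(p)\le B_c$ and $r(p)\le B_r$. Both functions are convex, non-decreasing and differentiable. Its relaxation optimizes over the convex hull of the paths.

Our algorithms settle $F$ for any test that depends only on $\theta$ and the line of $p_\theta$, provided low points precede high ones. For $\theta<1$ and $p=p_\theta$, now call $\theta$ low if

$$r(p)>B_r,\quad\text{or}\quad c(p)\le B_c\ \text{ and }\ (1-\theta)U_r'(r(p))>\theta U_c'(c(p)).$$

This is essentially the rule of [21, Section 5]. Decreasing $\theta$ cannot decrease $r(p)$ or increase $c(p)$, so low points do precede high ones.

**Lemma 11** *Suppose the relaxation is feasible. If $0$ is high, then $p_0$ is optimal. Otherwise, once $F$ is settled, an optimum lies on the segment between $p_a$ and $p_b$, where $p_b$ stands for $p_a$ if $b=1$.*

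*Proof.* Some optimum is an undominated point of the hull. Fix $\theta<1$, and let an undominated point differ from $p=p_\theta$ by $(\Delta_c,\Delta_r)$. Then $(1-\theta)\Delta_c+\theta\Delta_r\ge0$. By convexity, its objective value exceeds that of $p$ by at least

$$\Big(U_r'(r(p))-\frac{\theta}{1-\theta}U_c'(c(p))\Big)\Delta_r. \tag{2}$$

Let $\theta$ be low and $\Delta_r>0$. Either $r(p)>B_r$ and the point is infeasible, or $p$ is feasible and (2) is positive.

Let $\theta$ be high and $\Delta_r<0$, so that $\Delta_c\ge0$. Either $c(p)>B_c$ and the point is infeasible, or $p$ is feasible and (2) is non-negative.

No undominated point has more resource than $p_0$, so the second case gives the first claim. If $b<1$, the two cases confine some optimum between $p_a$ and $p_b$. That part of the hull is a segment, because both paths are shortest at $b$. If $b=1$, then $p_a$ has minimum resource, and the first case suffices. ∎

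Consequently, within the time bounds of Theorems 1 and 2, one finds two paths whose segment contains an optimum of the generalized relaxation, if it has one. Taking $U_c(z)=z$, $U_r=0$ and $B_c=\infty$ gives the linear programming relaxation of RCSP.
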